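# How Many Examples Must a Wasserstein-Stable Algorithm Read?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A learning algorithm is stable in $p$-Wasserstein distance if replacing one of its $n$ training examples moves the law of its output only slightly in that distance. Raginsky, Rakhlin, Tsao, Wu and Xu stated a bound under which algorithms that read very few examples can be $O(1/n)$-stable for every $p$. We show that this bound fails for $p>1$, and determine what such algorithms can achieve. To approximate the sample mean in the unit ball of $\mathbb R^d$ to root-mean-square error $\alpha\le 1/100$ with stability $O(1/n)$, it is necessary and sufficient to read on the order of
$$\min\Big\{n,\ \alpha^{-2}+\alpha^{-1}\sqrt{d\min\{p,d\}}\Big\}$$
examples, uniformly over $p$ bounded away from 1. The upper bound extends to Lipschitz strongly convex losses. For realizable classification on finite domains, in the supremum metric, boundedly many reads suffice for stability $O(1/n)$ exactly when the VC dimension ($p=1$), the Littlestone dimension ($1<p<\infty$), or the representation dimension ($p=\infty$) is bounded.

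## I. INTRODUCTION

An algorithm whose output depends little on any one training example generalizes well [2]. Raginsky et al. [1] proposed to measure this dependence by the $p$-Wasserstein distance between output laws. Unlike differential privacy, this notion needs no added noise and appears to cost nothing in high dimension. For instance, empirical risk minimization (ERM) with a Lipschitz strongly convex loss is $O(1/n)$-stable for every $p$, in every dimension. Wasserstein stability has since been used to analyze stochastic gradient methods [3], [4], with orders $p>1$ serving to handle losses that are not globally Lipschitz.

Exact ERM reads the whole sample. For incremental algorithms that visit $k$ random examples, [1, Thm. 6] gives a bound that does not depend on $p$. It would make the average of $k$ random examples $O(1/n)$-stable, however small $k$ is. That bound rests on the convexity of $W_p$, which holds only for $p=1$. One might still hope to recover its conclusion with a better algorithm.

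In this paper, we show that no algorithm can do so, whatever computation it performs and however adaptively it chooses what to read. For mean estimation, we find the number of reads needed for stability $O(1/n)$, up to constant factors. It is independent of $d$ for $p=1$, and it grows like $\sqrt d$ for fixed $1<p<\infty$ and like $d$ for $p=\infty$. For classification, the same three cases correspond to three different combinatorial dimensions. In both settings, the quantities that govern private learning appear once $p>1$, although no privacy is required.

The closest lower bounds that we know trade stability against statistical or optimization error [5], [6], or concern particular gradient methods [7]. They do not show a dependence on the Wasserstein order. A conflict between sublinear time and privacy itself is exhibited in [8]. Our proofs borrow several tools from privacy: fingerprinting [9], [10], repeated examples [11], and the Ramsey argument of [12]. The new step is to make a detectable example rare, which turns detection into a lower bound on transport cost.

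**Transport background.** For $p\in[1,\infty]$ and probability measures $P,Q$ on a normed space, $W_p(P,Q)$ is the least $L^p$ norm of $\|W-W'\|$ over couplings with $W\sim P$ and $W'\sim Q$. It is a metric, and it is nondecreasing in $p$. Mixing couplings shows that, for random measures $P_\omega,Q_\omega$,
$$W_p(\mathbb EP_\omega,\mathbb EQ_\omega)\le \big\|W_p(P_\omega,Q_\omega)\big\|_{L^p}. \tag{1}$$
We write $d_H$ for the Hamming distance, $\wedge$ for the minimum, and $c,C$ for positive absolute constants. Logarithms are natural.

## II. ALGORITHMS THAT READ FEW EXAMPLES

Let $\mathsf Z$ be an instance space, let $\mathsf W$ be a compact convex subset of a finite-dimensional normed space, and let $\ell:\mathsf W\times\mathsf Z\to\mathbb R_+$ be a loss. We write $L_s$ for the empirical risk on $s\in\mathsf Z^n$, $L_\mu$ for the risk under a distribution $\mu$, and $A_s$ for the law of the output of an algorithm $A$ on $s$.

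**Definition 1** ([1]). $A$ is *$\varepsilon$-stable in $W_p$* if $W_p(A_s,A_{s'})\le\varepsilon$ whenever $d_H(s,s')\le1$.

**Definition 2.** Let $1\le k\le n$. A *$k$-read algorithm* draws a random seed and inspects at most $k$ entries of $s$. Each position, and the final output, is a function of the seed and the values seen so far.

We may assume that exactly $k$ distinct positions are read. The output is then a function of the seed and the sequence $x\in\mathsf Z^k$ of values seen. Let $M_x$ denote its law.

Randomly permuting the sample beforehand preserves stability, by (1). It also preserves the accuracy guarantees considered below. Hence, in all lower bounds, *we assume that $A$ reads a uniformly random ordered $k$-tuple of distinct positions and then applies $M$.*

The next lemma limits how far the output can move on a rare event.

**Lemma 1.** *Let $A$ be $\varepsilon$-stable in $W_p$. Let $(S,S',f)$ be a random triple, where $S,S'$ take finitely many values in $\mathsf Z^n$ and $f:\mathsf W\to\mathbb R_+$ is 1-Lipschitz. Let $W,W'$ be outputs of $A$ on $S,S'$, with internal randomness independent of the triple. Then, for any event $E$,*
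$$\mathbb E[f(W)\mathbf 1_E]\le\mathbb Ef(W')+\varepsilon\,\|d_H(S,S')\|_{L^p}\,\mathbb P(E)^{1-1/p}. \tag{2}$$

*Proof.* The triangle inequality gives $W_p(A_s,A_{s'})\le\varepsilon d_H(s,s')$. Redraw $W'$ conditionally on $W$, according to an optimal coupling of $A_S$ and $A_{S'}$. This leaves the joint law of $(f,W')$ unchanged. Now apply Hölder's inequality to $f(W)\mathbf 1_E\le f(W')+\|W-W'\|\mathbf 1_E$. ∎

## III. WASSERSTEIN STABILITY AND STRONGLY CONVEX LOSSES

In this section, $\mathsf W\subset\mathbb R^d$ carries the Euclidean norm, and each $\ell(\cdot,z)$ is $L$-Lipschitz and $\sigma$-strongly convex. Let $w_s^*$ minimize $L_s$. We call $A$ *$\alpha$-accurate* if
$$\mathbb E_{W\sim A_s}\|W-w_s^*\|^2\le\alpha^2\qquad\text{for all }s\in\mathsf Z^n.$$
Our lower bounds concern *mean estimation*, where $\mathsf Z=\mathsf W$ is the unit ball and $\ell(w,z)=\frac12\|w-z\|^2$. Here $L=2$, $\sigma=1$, and $w_s^*$ is the sample mean.

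**Theorem 1.** *Let $\alpha\le1/100$ and $p\in[1,\infty]$. If a $k$-read algorithm for mean estimation is $\alpha$-accurate and $\varepsilon$-stable in $W_p$, then $k\ge\frac n2\wedge\frac1{18\alpha^2}$ and*
$$n\varepsilon\ge\frac1{208}\left(\frac nk\wedge\exp\frac{cd}{(\alpha k)^2}\right)^{1-1/p}. \tag{3}$$

For large $p$, more reads are needed than (3) reveals:

**Theorem 2.** *Under the same assumptions, if $p\ge2$ and $\varepsilon=\Lambda/n$ with $\Lambda\ge1$, then*
$$k\ge c\left(\frac n{\Lambda^2}\wedge\frac{\sqrt{d(p\wedge d)}}{\alpha\log^2(2\Lambda)}\right). \tag{4}$$

In the other direction, it suffices to perturb the ERM of a subsample:

**Theorem 3.** *Consider any $L$-Lipschitz, $\sigma$-strongly convex loss, and put $G=L/\sigma$. If $16G^2/\alpha^2\le k\le n$ and $p\in[1,\infty]$, then some $\alpha$-accurate $k$-read algorithm is $\varepsilon$-stable in $W_p$ with*
$$n\varepsilon\le8G\left[\Big(\frac nk\Big)^{1-1/p}\wedge\exp\frac{8(p-1)dG^2}{(\alpha k)^2}\wedge\exp\frac{6dG}{\alpha k}\right]. \tag{5}$$

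Exact ERM reads $n$ examples and is $(2G/n)$-stable. Together with this fact, the three theorems give the following.

**Corollary 1.** *Fix $\Lambda\ge50$ and $p_0>1$, and let $\alpha\le1/100$. Let $k_p^*$ be the least $k$ for which mean estimation has an $\alpha$-accurate $k$-read algorithm that is $(\Lambda/n)$-stable in $W_p$. Then $k_1^*\asymp n\wedge\alpha^{-2}$, whereas*
$$k_p^*\asymp n\wedge\left(\frac1{\alpha^2}+\frac{\sqrt{d(p\wedge d)}}\alpha\right),\qquad p\in[p_0,\infty]. \tag{6}$$
*The implied constants depend only on $\Lambda$ and $p_0$.*

It is useful to compare (6) with the work of Steinke and Ullman [11]. Its last term is the sample size at which a mean can be released with $(1,e^{-p})$-differential privacy. Their lower bound does not apply here, because a Wasserstein-stable algorithm need not be private at all.

For fixed finite $p$, the bounds (3) and (5) also match below the threshold (6), up to constant factors in front and in the exponent. We do not determine how the constant in the exponent depends on $p$ in that range.

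### A. Lower bounds

We start with two elementary facts. Let $e$ be a unit vector. The constant samples $e$ and $-e$ are at Hamming distance $n$, so
$$n\varepsilon\ge2-2\alpha\ge1. \tag{7}$$
Next, let the entries be i.i.d. in $\{e,-e\}$ with mean $\vartheta e$, where $\vartheta$ is uniform on $[-1,1]$. After $k$ reads, the expected posterior variance of $\vartheta$ is $2/(3(k+2))$. That of the sample mean is at least $(1-k/n)^2$ times as large. Thus $k\le n/2$ implies $k\ge1/(18\alpha^2)$, which is the first claim of Theorem 1.

If $k>n/2$, then (3) follows from (7), and (4) is trivial. So assume $k\le n/2$ from now on. Put $\beta=10\alpha$, and note that $\beta n\ge10/(9\alpha)\ge100$.

Fix an integer $N\ge20$ and put $t=\beta/N$. Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw $X_1,\dots,X_N\in\{\pm1\}^d$ with mean $\theta$ and all coordinates independent. Set
$$\mu=(1-\beta)\delta_0+t\sum_{i=1}^N\delta_{X_i/\sqrt d},\qquad z=\frac{X_1}{\sqrt d},\qquad \nu=\frac{\mu-t\delta_z}{1-t}.$$
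The measure $\nu$ does not involve $X_1$. Let $\Pi$ be the projection onto the ball of radius $\beta$, and define
$$T(w)=\frac{\langle\Pi w,X_1-\theta\rangle}{2\sqrt d}.$$
This function is 1-Lipschitz, and $|T|\le1$.

For $0\le h\le k$, form $x\in\mathsf Z^k$ by placing $z$ in $h$ uniformly random positions and independent draws from $\nu$ elsewhere. Let $\mathbb E_h$ denote expectation over $\theta$, the $X_i$, $x$, and $W\sim M_x$. Finally, let $b_y(h)=\binom kh y^h(1-y)^{k-h}$.

**Lemma 2.** *We have $\mathbb E_0T=0$. For any $\tau>0$, with $\kappa=2d\tau^2/\beta^2$,*
$$\mathbb E_0(T-\tau)_+\le\frac{\tau e^{-\kappa}}{2\kappa},\qquad\sum_hb_t(h)\,\mathbb E_hT\ge\frac t{12}. \tag{8}$$

*Proof.* When $h=0$, the output is independent of $X_1$ given $\theta$. So $T$ is centered, and Hoeffding's inequality gives $\mathbb P(T>u)\le e^{-2du^2/\beta^2}$. Integrating over $u\ge\tau$ proves the first bound.

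The second bound is the fingerprinting lemma [10], whose proof we include. Run $A$ on $S\sim\mu^{\otimes n}$. The sum in (8) is then $\mathbb ET(W)$. Let $F=\sqrt d\,\Pi W/\beta$.

The point $\beta\theta/\sqrt d$ is fixed by $\Pi$. Passing from $W$ to the sample mean, then to the mean of $\mu$, and then to this point, we get
$$\Big(\tfrac1d\mathbb E\|F-\theta\|^2\Big)^{1/2}\le\frac\alpha\beta+\frac1{\sqrt{\beta n}}+\sqrt{\frac2{3N}}\le\frac1{\sqrt6}.$$
Differentiating the likelihood of the $X_i$ gives
$$(1-\theta_j^2)\,\partial_{\theta_j}\mathbb E[F_j\mid\theta]=\mathbb E\Big[F_j\sum_i(X_{ij}-\theta_j)\,\Big|\,\theta\Big].$$
Integrate by parts in $\theta_j$ and sum over $j$:
$$\sum_i\mathbb E\langle F,X_i-\theta\rangle=2\mathbb E\langle F,\theta\rangle\ge\mathbb E\|\theta\|^2-\mathbb E\|F-\theta\|^2\ge\frac d6.$$
The $N$ terms on the left are equal, so $\mathbb ET(W)\ge\beta/(12N)$. ∎

*Proof of Theorem 1.* Take $\tau=1/(26k)$, so that $\kappa=2d/(260\alpha k)^2$. We prove (3) with $e^\kappa$ as the exponential term. By (7), we may assume $\kappa\ge2$.

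Since $\sum_{h\ge2}b_t(h)\le(kt)^2$, Lemma 2 with $N$ large enough gives $b_t(1)\mathbb E_1T\ge t/13$. As $b_t(1)\le kt$, it follows that $\mathbb E_1T\ge2\tau$. Hence $f=(T-\tau)_+$ satisfies $\mathbb E_1f\ge\tau$.

Let $r=\lceil ne^{-\kappa}/k\rceil$ and $a=kr/n$. Draw $S'\sim\nu^{\otimes n}$, and obtain $S$ by overwriting the first $r$ entries with $z$. Let $E$ be the event that exactly one of these $r$ positions is read. Then
$$\mathbb P(E)\ge a\Big(1-\frac{(r-1)(k-1)}{n-1}\Big)\ge a(1-e^{-\kappa})\ge\frac a2\ge\frac{e^{-\kappa}}2.$$
By (8), $\mathbb E_0f\le\tau\mathbb P(E)/2$. Lemma 1 therefore gives
$$\tau\mathbb P(E)/2\le r\varepsilon\,\mathbb P(E)^{1-1/p}.$$
Thus $n\varepsilon\ge(k\tau/4)\,a^{-(1-1/p)}$. Since $a\le k/n+e^{-\kappa}$, we obtain (3). ∎

For Theorem 2, we let the algorithm see many copies of $z$, which makes $z$ easier to detect. Lemma 1 is used twice. The first use shows that unusually large numbers of copies contribute little to (8). The second makes the usual numbers of copies rare.

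*Proof of Theorem 2.* Put
$$\Gamma=\log(960\Lambda),\qquad\gamma=e^{-2\Gamma},\qquad u=\frac p8\wedge\frac{\beta k}{20}.$$
We may assume $k\le\gamma n$, since otherwise (4) holds. It suffices to prove
$$du\le C\Gamma^2(\alpha k)^2. \tag{9}$$
Indeed, the two possible values of $u$ then give $\alpha k\ge c\sqrt{pd}/\Gamma$ or $\alpha k\ge cd/\Gamma^2$.

Suppose first that $u<2\Gamma$. Since $n/k>(208\Lambda)^2$, Theorem 1 with order 2 gives $d\le C\Gamma(\alpha k)^2$, and (9) follows.

Now suppose that $u\ge2\Gamma$. Take $N=\lceil\beta k/u\rceil\ge20$. Then $\lambda=kt$ lies in $[u/2,u]$, so $\Gamma\le\lambda\le p/8$. Let $\tau=t/48$, $f=(T-\tau)_+$, and $m_h=\mathbb E_hf$. Lemma 2 gives
$$\sum_hb_t(h)m_h\ge3\tau. \tag{10}$$

For $y\in(0,t]$, draw $S'\sim\nu^{\otimes n}$, and obtain $S$ by overwriting each entry with $z$ independently with probability $y$. The number $H$ of overwritten entries that are read has law $b_y$, and $\mathbb E[f(W)\mid H=h]=m_h$.

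A binomial variable with mean $m$ exceeds $2m+v$ with probability at most $e^{-v}$. In particular, $\|d_H(S,S')\|_{L^q}\le2ny+q$ for $q\ge1$.

First apply Lemma 1 with order 2, $y=t$, and $E=\{H>4\lambda\}$. Here $\mathbb P(E)\le e^{-2\lambda}\le\gamma$ and $2nt+2\le4nt$, so
$$\sum_{h>4\lambda}b_t(h)m_h\le m_0+4\Lambda t\sqrt\gamma=m_0+\frac\tau5. \tag{11}$$

Next take $y=\gamma t$. For $h\le4\lambda$ we have $b_y(h)\ge\gamma^{4\lambda}b_t(h)$. Using $H$ and an auxiliary coin, we can therefore define an event $E\subset\{H\le4\lambda\}$ with
$$\mathbb P(E\cap\{H=h\})=\gamma^{4\lambda}b_t(h),\qquad h\le4\lambda.$$
Apply Lemma 1 with order $q=8\lambda\le p$. We have $\mathbb P(E)^{1-1/q}\le\gamma^{4\lambda-1/2}$. Also $2ny+q\le10n\gamma t$, because $k\le\gamma n$. Dividing (2) by $\gamma^{4\lambda}$ gives
$$\sum_{h\le4\lambda}b_t(h)m_h\le\gamma^{-4\lambda}m_0+10\Lambda t\sqrt\gamma=\gamma^{-4\lambda}m_0+\frac\tau2. \tag{12}$$

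Together, (10)–(12) imply $m_0\ge\tau e^{-8\lambda\Gamma}$. Comparison with (8) forces $\kappa\le8\lambda\Gamma$. Since $\kappa=2d\lambda^2/(48\beta k)^2$, this yields $d\lambda\le C\Gamma(\alpha k)^2$, and hence (9). ∎

### B. Upper bound

The following lemma uses the standard comparison of transport distances with negative Sobolev norms; see, e.g., [13].

**Lemma 3.** *Let $\phi$ be a positive continuous density on $\mathbb R$, let $v>0$, and let $0\le a\le1/2$. Then*
$$W_p\big(\phi,(1-a)\phi+a\phi(\cdot-v)\big)\le2av\sup_{0\le y\le v}\Big\|\frac{\phi(\cdot-y)}\phi\Big\|_{L^p(\phi)}.$$

*Proof.* For $u\in[0,a]$, let $\phi_u=(1-u)\phi+u\phi(\cdot-v)$, so that $\phi_u\ge\phi/2$. The distribution function of $\phi_u$ has $u$-derivative $-J$, where $J(x)=\int_0^v\phi(x-y)\,dy$. A quantile located at $x$ therefore moves with speed $J(x)/\phi_u(x)$. By the quantile coupling, the distance is at most
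$$\int_0^a\|J/\phi_u\|_{L^p(\phi_u)}\,du\le2a\|J/\phi\|_{L^p(\phi)}.$$
Minkowski's inequality completes the proof. ∎

*Proof of Theorem 3.* Let $I$ be a uniformly random $k$-subset of $[n]$, and let $w_I$ minimize the empirical risk $L_I$ on that subsample. By strong convexity, replacing one example moves $w_I$ by at most $\Delta=2G/k$.

Exchanging a random element of $I$ with a random element outside $I$ shows that $\mathbb E[L_s(w_I)-L_I(w_I)]\le L\Delta$. Moreover, $\mathbb EL_I(w_I)\le L_s(w_s^*)$. Strong convexity then gives
$$\mathbb E\|w_I-w_s^*\|^2\le4G^2/k\le\alpha^2/4.$$
By (1), the output $w_I$ is $(k/n)^{1/p}\Delta$-stable. This gives the first term of (5), and settles the case $k>n/2$.

For $k\le n/2$, output the projection of $w_I+\xi$ onto $\mathsf W$. The independent noise $\xi$ is either $N(0,\frac{\alpha^2}{4d}I_d)$ or, as in [14], has density proportional to $e^{-3d\|x\|/\alpha}$. In both cases $\mathbb E\|\xi\|^2\le\alpha^2/4$, so the algorithm is $\alpha$-accurate.

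Let $s,s'$ differ at position $i$, and put $a=k/n$. We can generate $I$ by drawing a $k$-subset $I_0$ of $[n]\setminus\{i\}$ and an element $j\in I_0$, and then replacing $j$ by $i$ with probability $a$. Condition on $(I_0,j)$, and let $P$ be the law of $w_{I_0}+\xi$. Before projection, each of the two output laws has the form $(1-a)P+aP_v$, where $P_v$ is the translate of $P$ by a vector with $\|v\|\le\Delta$.

To compare such a law with $P$, condition on the coordinates orthogonal to $v$ and apply Lemma 3. The supremum in that lemma is at most $e^{2(p-1)d\Delta^2/\alpha^2}$ for the first noise and $e^{3d\Delta/\alpha}$ for the second. The triangle inequality through $P$, followed by (1), gives the remaining terms of (5), since $4a\Delta=8G/n$. ∎

### C. Examples

*1) Random incremental updates:* In [1, Thm. 6], an algorithm makes $k$ updates using randomly indexed examples. Let $N_i$ count the uses of example $i$, and let $\theta_m$ bound the effect in $W_p$ of changing $m$ of the $k$ inputs. The stated stability bound is $\max_i\mathbb E\theta_{N_i}$.

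Take $k=1$, and output a uniformly chosen entry of $s\in[0,1]^n$. The stated bound is $1/n$. However, the samples $(0,\dots,0)$ and $(1,0,\dots,0)$ give output laws at distance $n^{-1/p}$. The valid bound, which follows from (1), is
$$W_p(A_s,A_{s'})\le\max_i\|\theta_{N_i}\|_{L^p}. \tag{13}$$

*2) Stochastic gradient descent:* For mean estimation, SGD without replacement and with step sizes $1/j$ computes the average of $k$ examples. Here $\theta_1=2/k$, and (13) gives stability $2(k/n)^{1/p}/k$.

Suppose that $\alpha\le1/100$, $k\ge64/\alpha^2$, and $d\ge C(\alpha k)^2\log(n/k)$. By Theorem 1, this rate is then optimal up to an absolute constant among all $\alpha$-accurate $k$-read algorithms. For $p=2$, the best possible stability is thus of order $1/\sqrt{kn}$, rather than $1/n$.

## IV. WASSERSTEIN STABILITY AND CLASSIFICATION

Let $\mathsf X$ be finite, let $\mathcal H\subset\{0,1\}^{\mathsf X}$, and let $\mathsf Z=\mathsf X\times\{0,1\}$. We take $\mathsf W=[0,1]^{\mathsf X}$ with the supremum norm, and $\ell(w,(x,y))=|w(x)-y|$. The distance between two hypotheses is then the largest difference between their losses.

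A distribution is *realizable* if some member of $\mathcal H$ has zero risk. An algorithm has *error $\alpha$* if $\mathbb EL_\mu(W)\le\alpha$ on i.i.d. samples from every realizable $\mu$. Stability is still required on all samples.

**Definition 3.** A family of such classes is *$p$-stably learnable with bounded reads* if for every $\alpha>0$ there are $k,\Lambda$ with the following property. For every class in the family and every $n\ge k$, some $k$-read algorithm has error $\alpha$ and is $(\Lambda/n)$-stable in $W_p$.

The *Littlestone dimension* of $\mathcal H$ is the greatest depth of a complete binary tree that it shatters. Its *representation dimension* [15] is the least $\log J$ for which one random list of $J$ classifiers contains, for each realizable $\mu$, a classifier of risk at most $1/4$ with probability at least $3/4$.

**Theorem 4.** *A family of classes on finite domains is $p$-stably learnable with bounded reads if and only if it has*

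1. *bounded VC dimension, when $p=1$;*
2. *bounded Littlestone dimension, when $1<p<\infty$;*
3. *bounded representation dimension, when $p=\infty$.*

Necessity in the second case follows from an analogue of (3):

**Theorem 5.** *For all $k\le n$ there is $D$ such that the following holds for every $p\in[1,\infty]$. If $\mathcal H$ has Littlestone dimension at least $D$, then any $k$-read algorithm with error $1/8$ that is $\varepsilon$-stable in $W_p$ satisfies*
$$n\varepsilon\ge\tfrac1{12}(n/k)^{1-1/p}.$$

The last two dimensions in Theorem 4 characterize approximate and pure private learning [12], [15], [16], as well as many divergence-based notions of stability [17]. Those notions treat distinct hypotheses as entirely different. Wasserstein stability allows every output to move a little, so their lower bounds do not transfer directly.

We use three published facts.

* **(F1)** If $\mathcal H$ has Littlestone dimension at least $D$, there are $\lfloor\log D\rfloor$ points $x_j$ and as many hypotheses $h_i\in\mathcal H$ with $h_i(x_j)=\mathbf 1\{j\ge i\}$. This is due to Shelah and Hodges; see [12].
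* **(F2)** For each $\rho>0$, there is a learner $B(x;r)\in\{0,1\}^{\mathsf X}$ with error $\rho$ whose sample size $m$ depends only on $\rho$ and the Littlestone dimension. It satisfies $\mathbb P(B(x;r)\ne B(x';r))\le\rho$ for a shared seed $r$ and independent samples $x,x'$ from any realizable distribution [16], [18], [19].
* **(F3)** For each $\rho>0$, there is a $(1,0)$-differentially private learner with outputs in $\{0,1\}^{\mathsf X}$ and error $\rho$. Its sample size $m$ depends only on $\rho$ and a bound on the representation dimension [15].

### A. Lower bound

*Proof of Theorem 5.* Put $K=6nk$, $\delta=1/(12K)$, $m=\lceil4/\delta^2\rceil$, and $\eta=\delta^2/8$.

Consider a labeled $k$-tuple $x$ and two points $y,y'$, all taken from the ordered set in (F1). Round the moments $\mathbb EW(y)$ and $\mathbb E[W(y)W(y')]$ under $M_x$ down to multiples of $\eta$. Following the approach of [12], apply Ramsey's theorem once for each label vector and each order type of $(x,y,y')$, ties included.

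If $D$ is large enough, we obtain $2K+(2K+1)m$ points on which the rounded moments depend only on the labels and the order type. Arrange these points in increasing order as
$$B_0,\ g_1,\ B_1,\ \dots,\ g_{2K},\ B_{2K},$$
where each $g_j$ is a point and each $B_j$ is a block of $m$ points.

Let $\mu$ be uniform on the $g_j$, with label $\mathbf 1\{j>K\}$. This distribution is realizable. Let $a_j(w)$ be the average of $w$ over $B_j$, and put $T_j=a_j-a_{j-1}$. Run $A$ on $S\sim\mu^{\otimes n}$.

Condition on a sequence of reads that omits $g_j$. Then no point that was read lies between two points of $B_{j-1}\cup\{g_j\}\cup B_j$. Hence the conditional means of $W(g_j)$ and $a_j(W)$ differ by at most $\eta$. Likewise, all off-diagonal second moments on $B_{j-1}\cup B_j$ are within $\eta$ of a common value. The coefficients of $T_j$ are $\pm1/m$ and sum to zero, so
$$\mathbb E[T_j(W)^2\mid\text{reads}]\le2/m+4\eta\le\delta^2. \tag{14}$$

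Each $g_j$ is read with probability at most $k/(2K)=1/(12n)$. Therefore $|\mathbb EW(g_j)-\mathbb Ea_j(W)|\le1/8$.

Since the error is $1/8$, the average of $\mathbb EW(g_j)$ over $j>K$ exceeds its average over $j\le K$ by at least $3/4$. The corresponding difference for $\mathbb Ea_j(W)$ is at least $1/2$. It follows that $\sum_j\mathbb E|T_j(W)|\ge1/2$.

By (14), unread points contribute at most $2K\delta=1/6$ to this sum, so read points contribute at least $1/3$. Let $g_J$ be the first point of $S$, and let $E$ be the event that position 1 is read. Symmetry among the positions gives
$$\mathbb E[|T_J(W)|\mathbf 1_E]\ge\frac1{3n}.$$

Obtain $S'$ by resampling the first entry. Then $J$ is independent of the run on $S'$, so (14) gives
$$\mathbb E|T_J(W')|\le\delta+\frac k{2K}\le\frac1{6n}.$$
Lemma 1 with $f=|T_J|/2$ now yields $1/(12n)\le\varepsilon(k/n)^{1-1/p}$. ∎

### B. Characterization

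To build stable algorithms, we spread a little mass along the segment joining each classifier to zero. Fix $\alpha\in(0,1)$, and let $U$ be uniform on $[0,1]$. For a subprobability $q$ on $\{0,1\}^{\mathsf X}$, let $R(q)$ be the law obtained as follows. With probability $q(h)$, output $(1\wedge U/\alpha)h$. With the remaining probability, output zero.

**Lemma 4.** *For any subprobabilities $q,q'$ and any $p\in[1,\infty]$,*
$$W_p\big(R(q),R(q\wedge q')\big)\le\alpha^{-1}\big\|(1-q'/q)_+\big\|_{L^p(q)}.$$

*Proof.* When $h$ is drawn, put $a=1\wedge(q'(h)/q(h))$ and $U'=(1-(1-U)/a)_+$, with $U'=0$ if $a=0$. Then $U'$ is zero with probability $1-a$ and uniform otherwise. Using $U'$ in place of $U$ therefore produces $R(q\wedge q')$. Since $0\le U-U'\le1-a$, the output moves by at most $(1-a)/\alpha$. ∎

*Proof of Theorem 4.*

*Case $p=1$.* This case is standard; compare [20]. If the VC dimension is bounded, ERM on a random subsample of bounded size $k$ has error $\alpha$, and it is $(k/n)$-stable in $W_1$. Conversely, random labels on $2k$ shattered points force error at least $1/4$ on any $k$-read algorithm.

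*Case $1<p<\infty$.* For necessity, take the $k,\Lambda$ corresponding to error $1/8$. Choose $n$ with $(n/k)^{1-1/p}>12\Lambda$, and apply Theorem 5.

For sufficiency, let $J=\lceil p\rceil$, and take $B$ from (F2) with $\rho=\alpha/(J+1)$. Draw $k=Jm$ positions independently and split them into $J$ blocks. Run $B$ on every block with the same seed. If all runs return the same $h$, output $(1\wedge U/\alpha)h$. Otherwise, output zero.

The positions are distinct except with probability at most $k^2/n$. The error is thus at most $k^2/n+(J+1)\rho+\alpha$, which is at most $3\alpha$ when $n\ge k^2/\alpha$.

Fix the seed, and let $Q,Q'$ be the laws of a single run on two neighboring samples. Then $\|Q-Q'\|_1\le2m/n$. The output laws are $R(q)$ and $R(q')$, where $q(h)=Q(h)^J$ and $q'(h)=Q'(h)^J$. Since $J\ge p$, we have pointwise
$$q\,(1-q'/q)_+^p\le J^pQ^{J-p}|Q-Q'|^p\le J^p|Q-Q'|^p.$$
Two applications of Lemma 4, followed by (1), give stability $4k/(\alpha n)$.

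For $k\le n<k^2/\alpha$, run $B$ alone. Every algorithm is 1-stable, so $\Lambda=k^2/\alpha$ suffices in this range.

*Case $p=\infty$.* For sufficiency, run the learner of (F3), with $\rho=\alpha$, on a random subsample of size $m$. Let $q$ be the resulting law, and output a draw from $R(q)$. The error is at most $2\alpha$.

Let $q'$ be the corresponding law on a neighboring sample, and let $q_1$ be $q$ conditioned on reading the changed position. Privacy gives $q_1\le eq$. Hence $q-q'\le(m/n)q_1\le(em/n)q$. Two applications of Lemma 4 give stability $2em/(\alpha n)$.

For necessity, take the $k$ and $\Lambda\ge1$ corresponding to error $1/24$, and set $n=\lceil24\Lambda k\rceil$. Fix a sample $s^0$. Given a realizable $\mu$, overwrite its first $k$ entries with independent draws from $\mu$. This moves the output law by at most $1/24$ in $W_\infty$.

With probability $\binom nk^{-1}$, the algorithm reads exactly these entries. On that event, its risk is at most $1/12$ with probability at least $1/2$. So the fixed law $A_{s^0}$ gives mass at least $\frac12\binom nk^{-1}$ to hypotheses of risk at most $1/8$.

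Rounding a hypothesis at $1/2$ at most doubles its risk. A list of $4\binom nk$ independent rounded draws from $A_{s^0}$ therefore bounds the representation dimension. ∎

### C. Examples

*1) Thresholds:* Thresholds on $\{1,\dots,N\}$ have VC dimension one and unbounded Littlestone dimension as $N\to\infty$. This family is $p$-stably learnable with bounded reads only for $p=1$.

*2) Lines:* Indicators of lines in finite affine planes have Littlestone dimension two and unbounded representation dimension [21]. This family is $p$-stably learnable with bounded reads for every finite $p$, but not for $p=\infty$. The three cases of Theorem 4 are therefore distinct.

It remains open whether, for arbitrary Lipschitz learning problems, stability $O(1/n)$ with bounded reads for some $1<p<\infty$ implies private learnability.
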